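# Honest confidence intervals and sample complexity for the exact Wasserstein distance between Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to logarithmic factors, how accurately the squared 2-Wasserstein distance between two centered Gaussian processes can be estimated from $N$ sample paths observed at $m$ random sites. The answer is given by one sequence $\beta_p$, which measures how unpredictable both processes can be at $p$ common sites. Neither reproducing kernel Hilbert space (RKHS) needs to be finite-dimensional. For every nontrivial family of pairs of bounded kernels that is closed under decreasing the kernels, with an unknown distribution of the sites, the minimax rate is
$$N^{-1/2}+m^{-1/2}+\beta_N+\max_{p\le m}\beta_p\sqrt{p/m},$$
up to logarithmic factors and a constant factor in $N$. We construct a single confidence interval that is valid for all bounded kernels at all sample sizes. Its length attains this rate on every such family, up to logarithmic factors in the length and in $N$. For Matérn smoothness $s_1,s_2$ on $[0,1]^d$, the exponent of the rate in $\min(N,m)$ is $\min\{1/2,(s_1+s_2)/d\}$.

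## 1. Introduction

This work concerns the exact, unregularized 2-Wasserstein distance between two centered Gaussian processes, each known only through $N$ sample paths recorded at $m$ common random sites. We ask which property of the covariance functions governs the attainable accuracy. We also ask whether the error can be bounded from the data when nothing is known about that property.

The distance, also called the Procrustes or Bures–Wasserstein distance, is a standard tool for comparing covariance operators [19, 23]. Minh [20] showed that, in this sampling scheme, its entropic regularization can be estimated at a rate that is uniform over bounded kernels. For the exact distance, the bounds in [20] require one of the two RKHS to be finite-dimensional. The obstacle identified there is the lack of a concentration inequality in the trace norm.

This restriction excludes Matérn, Laplace, and Gaussian kernels, including the pair used in the experiments of [20]. It cannot simply be dropped, since no estimator is uniformly consistent over all bounded kernels (Corollary 7.3).

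**Contributions of this work.**

1. We introduce the *joint innovation numbers* $\beta_p$ of two kernels, a scale-sensitive replacement for the smaller RKHS dimension (Section 3). They give a trace norm concentration inequality for RKHS cross-covariance operators (Section 4).
2. We bound the error of the plug-in estimator of [20] for arbitrary bounded kernels, and give a corrected estimator that needs fewer paths (Section 5).
3. We construct a confidence interval that is *honest*, meaning that it has the stated coverage for all bounded kernels, all sampling measures, and all sample sizes. Its expected length tends to zero for every fixed pair of processes (Section 6).
4. We prove lower bounds in terms of the same numbers. They show that the estimator and the interval are optimal, up to logarithmic factors, on *every* nontrivial family of kernels closed under domination (Section 7).
5. We compute $\beta_p$ for finite-rank, Hölder, and Matérn families. The rate depends on the *sum* of the two smoothness indices (Section 8).

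**Notation.** We write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$ for the trace and Hilbert–Schmidt norms, and $(u\otimes v)f=\langle v,f\rangle u$. A kernel $K$ has RKHS $\mathcal H_K$, sections $K_x=K(x,\cdot)$, and Gram matrix $K[S]$ on a finite set $S$. The relation $K\preceq K'$ means that $K'-K$ is positive semidefinite. The letters $c,C$ denote positive constants, which are absolute except in the Matérn examples.

*All proofs are collected in Section 9.*

## 2. Background and previous work

Let $\nu$ be a probability measure on a set $T$, and let $K^1,K^2$ be bounded covariance functions with integral operators $C_1,C_2$ on $L^2(T,\nu)$. The squared 2-Wasserstein distance between the corresponding centered Gaussian processes is [7]
$$W=\operatorname{tr}C_1+\operatorname{tr}C_2-2\operatorname{tr}\big(C_1^{1/2}C_2C_1^{1/2}\big)^{1/2}.$$

**Theorem 2.1 (RKHS representation, [20, Section 6]).** *Let $R=\int_TK^1_x\otimes K^2_x\,d\nu(x)$ and $F=\|R\|_{\rm tr}$. Then*
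$$W=\int_T\big[K^1(x,x)+K^2(x,x)\big]\,d\nu(x)-2F.\tag{2.1}$$

The proof uses only that $AB$ and $BA$ have the same nonzero eigenvalues, so $\nu$ need not have full support.

If $\dim\mathcal H_{K^2}=r<\infty$, the error bound for $W$ obtained in [20] from the exact Gram matrices on $m$ sites is $O(\sqrt r\,m^{-1/4})$. Estimating these matrices from $N$ paths adds $O((m/N)^{1/4})$ to the bound for $\sqrt W$.

**Related work.** Entropic divergences between finite marginals are also studied in [16]. In finite dimension there are limit laws for the plug-in estimator [25], random matrix corrections [29], and, when one law is known, a debiased estimator with optimal sample complexity [6]. The trace norm of a finite-dimensional empirical cross-covariance is analyzed in [24]. These results do not treat infinite-dimensional processes sampled in both paths and sites.

For general distributions on $\mathbb R^d$, minimax rates for transport distances are given in [11, 21], and adaptive intervals for the sliced distance in [17]. For many other functionals, honest intervals cannot adapt to unknown regularity [15].

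**Sources of the methods.** The form of our characterization follows the theory of scale-sensitive dimensions [1, 26], and the definition of $\beta_p$ is reminiscent of the eluder dimension [27]. We use the maximal volume principle [8], restricted invertibility [4, 28], and Rademacher penalties [2, 12]. The correction in Section 5 is a finite free deconvolution in the sense of [18].

The lower bounds use moment matching [5, 14]. The hard instances are related to those for $L^1$ distances [9], covariance spectra and spiked models [13, 22], and spectra of cycles [10].

## 3. Kernels, innovation numbers, and hereditary families

The following assumptions hold in the rest of the paper.

1. **Assumption 1.** $T$ is a separable metric space and $\nu$ is an unknown Borel probability measure on $T$.
2. **Assumption 2.** $K^1,K^2$ are continuous positive semidefinite kernels with $K^i(x,x)\le1$. Any other known bound reduces to this one by scaling.
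3. **Assumption 3.** The sites $\mathbf X=(x_j)_{j=1}^m$ are independent with law $\nu$. Given $\mathbf X$, the data matrices $Z^1,Z^2\in\mathbb R^{m\times N}$ are independent, and $Z^i$ has independent $\mathcal N(0,K^i[\mathbf X])$ columns.

For a finite set $I\subset T$, put
$$P_i(x\mid I)=\operatorname{dist}\big(K^i_x,\operatorname{span}\{K^i_y:y\in I\}\big),\qquad Q(x\mid I)=P_1(x\mid I)\,P_2(x\mid I).$$
Thus $P_i(x\mid I)$ is the conditional standard deviation of process $i$ at $x$, given its values on $I$.

**Definition 3.1 (Joint innovation numbers).** For $p\ge1$, let
$$\beta_p=\sup_{|I|=p}\ \min_{x\in I}\ Q(x\mid I\setminus\{x\}),$$
with $\beta_p=0$ if $|T|<p$.

Conditioning on fewer sites increases $Q$, so $1\ge\beta_1\ge\beta_2\ge\cdots$. Also $\beta_p=0$ for $p>\min_i\dim\mathcal H_{K^i}$. We use the two averages
$$\Gamma_m=\frac1{\sqrt m}\sum_{p=1}^m\frac{\beta_p}{\sqrt p},\qquad \bar\beta_N=\frac1N\sum_{p=1}^N\beta_p.$$

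**Definition 3.2 (Hereditary families).** A nonempty family $\mathcal F$ of pairs satisfying Assumption 2 is *hereditary* if, together with $(K^1,K^2)$, it contains every pair of kernels with $\tilde K^i\preceq K^i$. We let $\beta_p(\mathcal F)$ be the supremum of $\beta_p$ over $\mathcal F$, and set
$$\omega(\mathcal F)=\sup\big\{|K^i(x,x)-K^i(y,y)|:\ (K^1,K^2)\in\mathcal F,\ i\in\{1,2\},\ x,y\in T\big\}.$$
The family is *nontrivial* if $\omega(\mathcal F)>0$.

Upper bounds on ranks, upper bounds on the variances of increments, and domination by reference kernels all define hereditary families.

The next two lemmas give the two meanings of $\beta_p$. If it is small, a few sites nearly determine at least one of the processes at every other site. If it is large, the family contains a scaled copy of every finite-dimensional problem of size proportional to $p$.

**Lemma 3.3 (Pivot sites).** *For every finite $S\subset T$ and $p\ge1$, there is $I\subset S$ with $|I|<p$ such that $Q(x\mid I)\le\beta_p$ for all $x\in S$.*

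**Lemma 3.4 (Embedding of finite-dimensional problems).** *Let $\mathcal F$ be hereditary, $J\geq1$, and $\gamma=\beta_{64J}(\mathcal F)/32>0$. There are distinct points $\mathbf z=(z_1,\dots,z_J)$ and positive diagonal matrices $D_1,D_2$, with $D_1D_2=\gamma\,\mathrm{Id}$, that have the following property. For all matrices $0\preceq\Sigma_1,\Sigma_2\preceq\mathrm{Id}$, some pair in $\mathcal F$ satisfies $K^i[\mathbf z]=D_i\Sigma_iD_i$. For this pair and $\nu=\sum_j\nu_j\delta_{z_j}$,*
$$F=\gamma\,\big\|\Sigma_1^{1/2}\operatorname{diag}(\nu_j)\,\Sigma_2^{1/2}\big\|_{\rm tr}.\tag{3.1}$$

## 4. Estimation of Wasserstein distance from finite covariance matrices

We begin with the case in which the Gram matrices are known. For $\sigma\in\{\pm1\}^m$, define
$$R_\sigma=\frac1m\sum_{j=1}^m\sigma_j\,K^1_{x_j}\otimes K^2_{x_j}.$$
The choice $\sigma=\mathbf 1$ gives the empirical cross-covariance operator of [20]. We write $\varepsilon$ for a uniformly random sign vector, independent of the data. Let $W_{\mathbf X}$ be the squared distance between $\mathcal N(0,K^1[\mathbf X]/m)$ and $\mathcal N(0,K^2[\mathbf X]/m)$.

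**Theorem 4.1 (Concentration in the trace norm).** *We have*
$$\mathbb E\|R_{\mathbf 1}-R\|_{\rm tr}\le2\,\mathbb E\|R_\varepsilon\|_{\rm tr}\le12\,\Gamma_m,\qquad \mathbb E|W_{\mathbf X}-W|\le24\,\Gamma_m+m^{-1/2}.$$
*For $0<\delta<1$, with probability at least $1-\delta$,*
$$\|R_{\mathbf 1}-R\|_{\rm tr}\le12\,\Gamma_m+\sqrt{2\log(1/\delta)/m}.$$

## 5. Estimation of Wasserstein distance from finite samples

From the data we form
$$\hat V=\frac{\|Z^1\|_{\rm HS}^2+\|Z^2\|_{\rm HS}^2}{mN},\qquad M_\sigma=\frac1m(Z^1)^T\operatorname{diag}(\sigma)\,Z^2\in\mathbb R^{N\times N}.$$
The plug-in estimator of [20] is $\hat W_{\rm pl}=\hat V-\frac2N\|M_{\mathbf 1}\|_{\rm tr}$.

**Theorem 5.1 (Plug-in estimator for arbitrary bounded kernels).**
$$\mathbb E|\hat W_{\rm pl}-W|\le24\,\Gamma_m+4\bar\beta_N+4N^{-1/2}+m^{-1/2}.$$

The term $\bar\beta_N$ includes a bias from the leading singular values, which can be removed. Let $e_k(A)$ be the $k$th elementary symmetric function of the eigenvalues of $A$, with $e_0=1$. Define
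$$\hat F_\sigma=\frac1\pi\int_0^\infty\log\Bigg[\sum_{k=0}^{\lfloor N/2\rfloor}\Big(\frac{(N-k)!}{N!}\Big)^2e_k(M_\sigma^TM_\sigma)\,t^{2k}\Bigg]\frac{dt}{t^2},\qquad \hat W=\hat V-2\hat F_{\mathbf 1}.\tag{5.1}$$
For an operator $A$ with singular values $s_1\ge s_2\ge\cdots$, let $\tau_q(A)=\sum_{j>q}s_j$.

**Proposition 5.2 (Determinantal correction).** *Fix $\mathbf X$ and $\sigma$. There is a number $\Phi_\sigma$, depending only on $R_\sigma$ and $N$, such that*
$$0\le\|R_\sigma\|_{\rm tr}-\Phi_\sigma\le\tau_{\lfloor N/2\rfloor}(R_\sigma),\qquad \mathbb E|\hat F_\sigma-\Phi_\sigma|\le10\,N^{-1/2}\|R_\sigma\|_{\rm tr}.$$

**Theorem 5.3 (Corrected estimator).**
$$\mathbb E|\hat W-W|\le24\,\Gamma_m+2\beta_{\lceil N/4\rceil}+22N^{-1/2}+m^{-1/2}.$$

## 6. Confidence intervals from finite samples

The preceding bounds involve the unknown numbers $\beta_p$. We now replace them by two statistics. The error due to the sites is measured by flipping the sign of one process at random sites and recomputing (5.1). The error due to the paths is measured by regressing all sites on a few of them.

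Identify a set $I$ of indices with the corresponding sites. Let $\hat d_i(j,I)$ be the Euclidean distance from row $j$ of $Z^i$ to the span of the rows in $I$, and put
$$\hat Q(I)=\frac1{mN}\sum_{j=1}^m\hat d_1(j,I)\,\hat d_2(j,I).$$
Let
$$I_0=\{1,\dots,\min(m,\lfloor N/8\rfloor)\},\qquad \ell=\Big\lfloor\frac N{16\log(m+1)}\Big\rfloor.$$
Let $\mathcal I$ be the collection of sets obtained by adding at most $\ell$ indices to $I_0$.

> **Algorithm 1 (Confidence interval for $W$).**
>
> **Input:** data matrices $Z^1,Z^2$ and a level $\alpha\in(0,1)$.
>
> 1. Draw random signs $\varepsilon$. Compute $\hat W$ and $\hat F_\varepsilon$ by (5.1).
> 2. Compute $\hat\Delta=4\hat F_\varepsilon+24\min_{I\in\mathcal I}\hat Q(I)$.
> 3. Return the interval with center $\hat W$ and half-length $\hat\Delta+\alpha^{-1}\big(86N^{-1/2}+7m^{-1/2}\big)$.

**Theorem 6.1 (Honest adaptive confidence interval).** *Under Assumptions 1–3, the following hold.*

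1. *For all $N,m\ge1$, the interval contains $W$ with probability at least $1-\alpha$.*
2. *$\mathbb E\hat\Delta\le24\,\Gamma_m+24\min\{8\bar\beta_N,\ \beta_{\ell+1}\}+40N^{-1/2}$.*
3. *For every fixed $(K^1,K^2,\nu)$, the expected length tends to zero as $N,m\to\infty$, even if $\beta_p\not\to0$.*

**Discussion.** Coverage is unaffected if the minimizer in step 2 is replaced by any data-dependent member of $\mathcal I$. The choice $I_0$ needs no search. It retains part 3 and the bound with $\bar\beta_N$, which suffices for Corollary 8.2. We have not optimized the numerical constants.

## 7. Lower bounds and optimality

In this section $\mathcal F$ is hereditary, $\beta_p=\beta_p(\mathcal F)$, $\omega=\omega(\mathcal F)$, and $N,m\ge2$. Suprema are taken over all pairs in $\mathcal F$ and all $\nu$. Competing procedures may be randomized, and may use both $\mathcal F$ and the positions of the sites. Define
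$$\Psi(N,m)=\frac{\omega}{\sqrt{\min(N,m)}}+\frac{\beta_{832N}}{\log N}+\max_{2\le p\le m}\frac{\beta_p}{\log p}\sqrt{\frac pm}.$$

**Theorem 7.1 (Lower bound for every hereditary family).** *Every estimator $\tilde W$ based on $N$ paths and $m$ sites satisfies*
$$\sup\mathbb P\big(|\tilde W-W|\ge c\,\Psi(N,m)\big)\ge1/7.$$

Together with Theorems 5.3 and 6.1, this gives our main result.

**Theorem 7.2 (Simultaneous optimality).** *Let $\mathcal F$ be any nontrivial hereditary family, and put $L=\log(N+m)$.*

1. *With $N$ paths and $m$ sites, every estimator has maximal expected error at least $c\,\Psi(N,m)$. Every interval with coverage at least $0.9$ on $\mathcal F$ has maximal expected length at least $c\,\Psi(N,m)$.*
2. *With at least $CN$ paths and $m$ sites, $\hat W$ has maximal expected error at most $C\omega^{-1}L^2\,\Psi(N,m)$.*
3. *With at least $CN\log(m+1)$ paths and $m$ sites, the interval of Algorithm 1 has maximal expected length at most $C(\alpha\omega)^{-1}L^2\,\Psi(N,m)$.*

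Neither $\hat W$ nor the interval depends on $\mathcal F$, and the interval remains valid outside $\mathcal F$. We do not determine the exact powers of the logarithms. The qualitative statement has no such gap.

**Corollary 7.3 (Characterization of uniform consistency).** *For a hereditary family, the following are equivalent:*

1. *Some estimator is uniformly consistent as $N,m\to\infty$.*
2. *The plug-in estimator is uniformly consistent.*
3. *$\beta_p(\mathcal F)\to0$.*

## 8. Finite-rank, Hölder, and Matérn kernels

Let $w_q(K)=\inf_{\dim E\le q}\sup_x\operatorname{dist}(K_x,E)$, where $E$ ranges over subspaces of $\mathcal H_K$.

**Proposition 8.1 (Computation of innovation numbers).**

1. *Every pair satisfies $\beta_{4q}\le4\,w_q(K^1)\,w_q(K^2)$.*
2. *Let $T$ be infinite, and let $\mathcal F$ consist of the pairs with $\min_i\dim\mathcal H_{K^i}\le r$. Then $\beta_p(\mathcal F)=1$ for $p\le r$, and $\beta_p(\mathcal F)=0$ for $p>r$.*
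3. *Let $(T,\varrho)$ have diameter at most 1 and let $s_1,s_2\in(0,1]$. Let $\mathcal F$ consist of the pairs with $\|K^i_x-K^i_y\|\le\varrho(x,y)^{s_i}$. If $\eta_p$ is the supremum of the minimal separation of $p\ge2$ points, then*
$$\tfrac18\,\eta_p^{s_1+s_2}\le\beta_p(\mathcal F)\le\eta_p^{s_1+s_2}.$$
4. *Let $T=[0,1]^d$, and let $\mathcal F$ consist of the pairs dominated by two unit-variance Matérn kernels of smoothness $s_1,s_2>0$. Then $\beta_p(\mathcal F)\asymp p^{-(s_1+s_2)/d}$.*

In the finite-rank setting of [20], Theorem 5.3 therefore gives the error $O(\sqrt{r/m}+N^{-1/2})$ as soon as $N>4r$. Part 2 also shows that $\beta_p\equiv1$ for the family of all bounded kernels on an infinite $T$.

**Corollary 8.2 (Matérn families).** *In case 4, put $a=(s_1+s_2)/d$ and $n=\min(N,m)$. The expected error of $\hat W_{\rm pl}$ and the expected length of the interval are, uniformly over $\mathcal F$ and $\nu$,*
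$$O(n^{-1/2})\ \text{ if }a>\tfrac12,\qquad O(n^{-1/2}\log n)\ \text{ if }a=\tfrac12,\qquad O(n^{-a})\ \text{ if }a<\tfrac12.$$
*Every estimator has maximal expected error at least $c(n^{-1/2}+n^{-a}/\log n)$. Even if $\nu$ is known to be Lebesgue measure, this error is at least $c\,n^{-a}/\log^2n$ for large $n$.*

**Discussion.** The experiments in [20] compare a Laplace kernel with a Gaussian kernel. A Gaussian kernel is dominated by a multiple of every Matérn kernel, so for this pair $\beta_p$ decays faster than any power of $p$. The error is thus $O(n^{-1/2})$ in every fixed dimension, and $d$ enters only through the constant. If both kernels are only known to be dominated by Laplace kernels, then $s_1=s_2=1/2$, and the optimal exponent is $1/d$ for $d\ge3$.

## 9. Proofs of main results

**Proof of Lemma 3.3.** Let $\operatorname{vol}(I)=(\det K^1[I]\det K^2[I])^{1/2}$, with $\operatorname{vol}(\emptyset)=1$. For $x\notin I$,
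$$\operatorname{vol}(I\cup\{x\})=\operatorname{vol}(I)\,Q(x\mid I).$$
Fix $\eta>\beta_p$ and choose $I\subset S$ maximizing $\operatorname{vol}(I)\eta^{-|I|}$. The maximum is positive.

Removing a point does not increase this quantity, so $Q(x\mid I\setminus\{x\})\ge\eta$ for all $x\in I$. Since $\eta>\beta_p$, this forces $|I|<p$. Adding a point does not increase it either, so $Q(x\mid I)\le\eta$ on $S$. Let $\eta\downarrow\beta_p$ and use that $S$ has finitely many subsets. ∎

**Proof of Lemma 3.4.** We use restricted invertibility in the form of [28]. For a nonzero $n\times n$ matrix $A$, there is a set $S$ of at least $\lfloor\|A\|_{\rm HS}^2/(4\|A\|^2)\rfloor$ indices such that
$$(A^TA)_{SS}\succeq\frac{\|A\|_{\rm HS}^2}{4n}\,\mathrm{Id}.$$

Suppose $G$ is an $n\times n$ positive definite matrix, $8$ divides $n$, and $(G^{-1})_{jj}\le1$ for all $j$. At most $n/2$ eigenvalues of $G^{-1}$ exceed 2. Hence $G\succeq\frac12A$ for an orthogonal projection $A$ of rank at least $n/2$. It follows that
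$$G_{SS}\succeq\tfrac1{16}\,\mathrm{Id}\quad\text{for some }S\text{ with }|S|=n/8.\tag{9.1}$$

Choose $(\bar K^1,\bar K^2)\in\mathcal F$ and a set $S_0$ of $64J$ points such that the numbers $a_i(x)=P_i(x\mid S_0\setminus\{x\})$ satisfy $a_1(x)a_2(x)\ge16\gamma$ on $S_0$. For $x\in S\subset S_0$,
$$\big(\bar K^i[S]^{-1}\big)_{xx}=P_i(x\mid S\setminus\{x\})^{-2}\le a_i(x)^{-2}.$$
Thus (9.1) applies to the matrices with entries $\bar K^i(x,y)/(a_i(x)a_i(y))$. Apply it with $i=1$ on $S_0$, and then with $i=2$ on the resulting $8J$ points. We obtain $J$ points $\mathbf z$ with $\bar K^i[\mathbf z]\succeq D_i^2$, where $D_i=\operatorname{diag}(a_i(z_j)/4)$. Decrease the entries of $D_2$ until $D_1D_2=\gamma\,\mathrm{Id}$.

Let $b_i(x)=\bar K^i[\mathbf z]^{-1}(\bar K^i(z_j,x))_{j\le J}$ and define
$$K^i(x,y)=b_i(x)^TD_i\Sigma_iD_i\,b_i(y).$$
This kernel has the required Gram matrix. It is dominated by $b_i(x)^T\bar K^i[\mathbf z]\,b_i(y)$, which is the reproducing kernel of a subspace of $\mathcal H_{\bar K^i}$. Hence $K^i\preceq\bar K^i$, and the pair belongs to $\mathcal F$.

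Finally, the vectors $K^i_{z_j}$ are isometric images of the columns of $\Sigma_i^{1/2}D_i$. This gives (3.1). ∎

**Lemma 9.1.** *Let $\bar Q(I)=\frac1m\sum_jQ(x_j\mid I)$. For every $\sigma$, every finite $I$, and every $q\ge0$,*
$$\tau_{2|I|}(R_\sigma)\le\bar Q(I),\qquad\tau_q(R_\sigma)\le\beta_{\lfloor q/2\rfloor+1}.$$

*Proof.* Let $\Pi^i_I$ be the projection onto the orthogonal complement of $\{K^i_y:y\in I\}$, and put $\mathcal P_IA=\Pi^1_IA\,\Pi^2_I$. The map $\mathcal P_I$ is an orthogonal projection for the Hilbert–Schmidt inner product, and
$$\operatorname{rank}(A-\mathcal P_IA)\le2|I|.\tag{9.2}$$
The operator $\mathcal P_I(K^1_x\otimes K^2_x)$ has rank at most one and norm $Q(x\mid I)$. Hence $\|\mathcal P_IR_\sigma\|_{\rm tr}\le\bar Q(I)$.

Since $\tau_q(A)$ is the trace norm distance from $A$ to the operators of rank at most $q$, the first claim follows. The second follows by choosing $I$ as in Lemma 3.3. ∎

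**Proof of Theorem 4.1.** The first inequality is the usual symmetrization inequality. For the second, fix $\mathbf X$ and let $2^b\le m<2^{b+1}$. Let $I^{(k)}$ be the union of the sets given by Lemma 3.3 for $S=\{x_1,\dots,x_m\}$ and $p=1,2,4,\dots,2^k$. These sets increase with $k$, and
$$I^{(0)}=\emptyset,\qquad|I^{(k)}|<2^{k+1},\qquad Q(x_j\mid I^{(k)})\le\beta_{2^k}.$$
Writing $\mathcal P_k=\mathcal P_{I^{(k)}}$, we have
$$R_\varepsilon=\sum_{k<b}(\mathrm{Id}-\mathcal P_{k+1})\mathcal P_kR_\varepsilon+\mathcal P_bR_\varepsilon.$$

By (9.2), the $k$th term has rank at most $2^{k+3}$. The last term, which we index by $k=b$, has rank at most $m\le2^{b+3}$. The $k$th term is also an average of $m$ operators with independent signs and Hilbert–Schmidt norms at most $\beta_{2^k}$. Its expected Hilbert–Schmidt norm is therefore at most $\beta_{2^k}/\sqrt m$. Thus
$$\mathbb E_\varepsilon\|R_\varepsilon\|_{\rm tr}\le\sqrt{8/m}\,\sum_{k\le b}2^{k/2}\beta_{2^k}\le6\,\Gamma_m,$$
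where we used $2^{k/2}\beta_{2^k}\le2\sum_{2^{k-1}<p\le2^k}\beta_p/\sqrt p$.

Formula (2.1) for the empirical measure of the sites represents $W_{\mathbf X}$. The integrand in that formula lies in $[0,2]$, so its variance is at most 1. This gives the bound for $W_{\mathbf X}$. Changing one site changes $\|R_{\mathbf 1}-R\|_{\rm tr}$ by at most $2/m$, so McDiarmid's inequality [3] gives the last assertion. ∎

We record two facts about the paths. Given $\mathbf X$, the variance of $\hat V$ is $\frac2N\sum_i\|K^i[\mathbf X]/m\|_{\rm HS}^2\le4/N$. Hence the integral $V$ in (2.1) satisfies
$$\mathbb E|\hat V-V|\le2N^{-1/2}+m^{-1/2}.\tag{9.3}$$

Next, realize each column of $Z^i$ as an isonormal Gaussian process on $\mathcal H_{K^i}$ evaluated at the vectors $K^i_{x_j}$. Then $M_\sigma$ is a linear function of $R_\sigma$. The singular value decomposition of $R_\sigma$ shows that, given $\mathbf X$ and $\sigma$,
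$$M_\sigma=\sum_js_j\,g_jh_j^T.\tag{9.4}$$
Here the $s_j$ are the singular values of $R_\sigma$, padded with zeros, and the $g_j,h_j$ are independent standard Gaussian vectors in $\mathbb R^N$. We put $s=\sum_js_j\le1$.

**Proof of Theorem 5.1.** Condition on $\mathbf X$. Let $(g'_l)_{l\le N}$ and $(h'_l)_{l\le N}$ be the Gram–Schmidt orthonormalizations of $(g_l)_{l\le N}$ and $(h_l)_{l\le N}$. Then $\mathbb E\langle g'_l,g_j\rangle$ equals $\mathbb E\chi_{N-l+1}$ if $j=l$ and vanishes otherwise. The same holds for the $h_j$. Since $(\mathbb E\chi_k)^2\ge k-1$,
$$\mathbb E\|M_{\mathbf 1}\|_{\rm tr}\ge\mathbb E\sum_{l\le N}\langle g'_l,M_{\mathbf 1}h'_l\rangle\ge\sum_{j\le N}(N-j)s_j.$$

On the other hand, $\|M_{\mathbf 1}\|_{\rm tr}/N$ is at most $U=\sum_js_j(|g_j|^2+|h_j|^2)/(2N)$. This variable has mean $s$ and variance at most $1/N$. Therefore
$$\mathbb E\Big|\frac{\|M_{\mathbf 1}\|_{\rm tr}}N-s\Big|\le\mathbb E|U-s|+\mathbb E\Big(U-\frac{\|M_{\mathbf 1}\|_{\rm tr}}N\Big)\le\frac1{\sqrt N}+\frac1N\sum_{q=0}^{N-1}\tau_q(R_{\mathbf 1}).$$
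The last term is at most $2\bar\beta_N$ by Lemma 9.1. Combine this with (9.3) and Theorem 4.1. ∎

**Proof of Proposition 5.2.** We may assume $s>0$. Let $n=\lfloor N/2\rfloor$, let $E_k$ be the $k$th elementary symmetric function of $(s_j^2)$, and put
$$H(t)=\sum_{k\le n}E_kt^{2k},\qquad\Phi_\sigma=\frac1\pi\int_0^\infty\log H(t)\,\frac{dt}{t^2}.$$
The first assertion follows from
$$\prod_{j\le n}(1+t^2s_j^2)\le H(t)\le\prod_j(1+t^2s_j^2),\qquad\int_0^\infty\log(1+t^2x^2)\,\frac{dt}{t^2}=\pi x\quad(x\ge0).$$

For the second, let $A\succeq0$ satisfy $e_k(A)>0$, where $k\le n$, and let $G$ be a standard Gaussian matrix with $N$ columns. Diagonalizing $A$ and applying the Cauchy–Binet formula shows that
$$\frac{(N-k)!}{N!}\,\frac{e_k(G^TAG)}{e_k(A)}\tag{9.5}$$
is a convex combination of normalized Wishart determinants. Each has the law of $\prod_{l<k}\chi^2_{N-l}/(N-l)$, with independent factors. We have $\mathbb E[-\log(\chi_r^2/r)]=\log(r/2)-\psi(r/2)\le2/r$, where $\psi$ is the digamma function. So (9.5) has mean 1, and by convexity its negative logarithm has mean at most $4k/N$.

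Apply this in (9.4), first to the $g_j$ conditionally on the $h_j$, and then to the $h_j$. When $E_k>0$, the coefficient of $t^{2k}$ in (5.1) is thus $E_kY_k$, where
$$Y_k>0,\qquad\mathbb EY_k=1,\qquad\mathbb E[-\log Y_k]\le8k/N.$$
When $E_k=0$, that coefficient vanishes. Regarding $Y_k$ as a probability density, Pinsker's inequality gives $\mathbb E|Y_k-1|\le4\sqrt{k/N}$.

Fix $t$. The ratio of the polynomial in (5.1) to $H(t)$ is $Y=\sum_{k\le n}v_kY_k$, with weights $v_k=E_kt^{2k}/H(t)$. Since $|\log Y|\le2(Y-1)_+-\log Y$ and $\mathbb EY=1$,
$$\mathbb E|\log Y|\le\sum_{k\le n}v_k\Big(4\sqrt{\frac kN}+\frac{8k}N\Big)\le\frac{10}{\sqrt N}\sum_{k\le n}v_k\sqrt k.$$

The weights $v_k$ are the law of a sum of independent Bernoulli variables with means $t^2s_j^2/(1+t^2s_j^2)$, conditioned to be at most $n$. Their mean $\bar k$ is therefore at most $\min(t^2s^2,ts)$. Consequently
$$\sum_kv_k\sqrt k\le\min\big(\bar k,\sqrt{\bar k}\big)\le\min\big(t^2s^2,\sqrt{ts}\big).$$
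The integral of the right side against $dt/t^2$ is $3s$. Since $30/\pi<10$, the proposition follows. ∎

**Proof of Theorem 5.3.** Lemma 9.1 gives $\tau_{\lfloor N/2\rfloor}(R_{\mathbf 1})\le\beta_{\lceil N/4\rceil}$. Combine this with Proposition 5.2, Theorem 4.1, and (9.3). ∎

**Proof of Theorem 6.1.** Every $I\in\mathcal I$ has $|I|\le N/4$, and $|\mathcal I|\le(m+1)^\ell\le e^{N/16}$. Put
$$B=\min_{I\in\mathcal I}\bar Q(I),\qquad\hat B=4\min_{I\in\mathcal I}\hat Q(I).$$
By Lemma 9.1 and Proposition 5.2, $0\le\|R_\sigma\|_{\rm tr}-\Phi_\sigma\le B$ for every $\sigma$.

*The regression statistic.* Fix $\mathbf X$, $I$, and $j$. Row $j$ of $Z^i$ is a linear combination of the rows in $I$, plus $P_i(x_j\mid I)$ times an independent standard Gaussian vector. Given the rows in $I$, the distance $\hat d_i(j,I)$ therefore has the law of $P_i(x_j\mid I)\chi_r$ for some $r\in[3N/4,N]$.

It follows that $\mathbb E[\hat Q(I)\mid\mathbf X]\le\bar Q(I)$, and so $\mathbb E\hat B\le4\,\mathbb EB$. The Chernoff bound gives
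$$\mathbb P(\chi_r^2<N/4)\le(e^{2/3}/3)^{r/2}\le e^{-N/8}.$$
Thus $4\hat d_1(j,I)\hat d_2(j,I)/N\ge Q(x_j\mid I)$ outside an event of probability at most $2e^{-N/8}$. Since $Q\le1$,
$$\mathbb E(B-\hat B)_+\le\sum_{I\in\mathcal I}\mathbb E\big(\bar Q(I)-4\hat Q(I)\big)_+\le2e^{-N/16}\le4N^{-1/2}.\tag{9.6}$$
The same bound holds if $\hat B=4\hat Q(\hat I)$ for any data-dependent $\hat I\in\mathcal I$.

*Part 1.* For $\sigma\in\{\mathbf 1,\varepsilon\}$, let
$$\zeta_\sigma=|\hat F_\sigma-\Phi_\sigma|+\big|\|R_\sigma\|_{\rm tr}-\mathbb E\|R_\sigma\|_{\rm tr}\big|.$$
Changing one pair $(x_j,\sigma_j)$ changes $\|R_\sigma\|_{\rm tr}$ by at most $2/m$, so its variance is at most $1/m$ [3, Corollary 3.2]. Hence $\mathbb E\zeta_\sigma\le10N^{-1/2}+m^{-1/2}$.

Put $\rho=\mathbb E\|R_\varepsilon\|_{\rm tr}$. Theorem 4.1 gives $|\mathbb E\|R_{\mathbf 1}\|_{\rm tr}-F|\le2\rho$. Therefore
$$|\hat F_{\mathbf 1}-F|\le\zeta_{\mathbf 1}+B+2\rho,\qquad\rho\le\hat F_\varepsilon+B+\zeta_\varepsilon.$$
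Since $\hat\Delta=4\hat F_\varepsilon+6\hat B$, we obtain
$$|\hat W-W|-\hat\Delta\le|\hat V-V|+2\zeta_{\mathbf 1}+4\zeta_\varepsilon+6(B-\hat B)_+.$$
By (9.3) and (9.6), the right side has mean at most $86N^{-1/2}+7m^{-1/2}$. Markov's inequality proves coverage.

*Part 2.* We have $\mathbb E\hat\Delta\le4\rho+40N^{-1/2}+24\,\mathbb EB$ and $\rho\le6\Gamma_m$. Lemma 3.3 gives $B\le\beta_{\ell+1}$. It remains to bound $\mathbb E\bar Q(I_0)$.

Let $q=\lfloor N/8\rfloor$. If $m\le q$, then $\bar Q(I_0)=0$. Otherwise consider the $q+1$ numbers
$$Q\big(x_j\mid\{x_l:l\le q+1,\ l\ne j\}\big),\qquad j\le q+1.$$
The $p$th largest is at most $\beta_p$. Indeed, $p$ sites with values above $\beta_p$ would be distinct and would contradict Definition 3.1. By exchangeability,
$$\mathbb E\bar Q(I_0)\le\mathbb E\,Q(x_{q+1}\mid x_1,\dots,x_q)\le\frac1{q+1}\sum_{p\le q+1}\beta_p\le8\bar\beta_N.$$

*Part 3.* The law of large numbers in the separable Banach space of trace class operators gives $\rho\to0$. Moreover,
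$$Q(x\mid x_1,\dots,x_q)\le\min_{j\le q}\|K^1_x-K^1_{x_j}\|.$$
For every $x$ in the support of $\nu$, this tends to zero almost surely as $q\to\infty$. Dominated convergence gives $\mathbb E\bar Q(I_0)\to0$. ∎

**Proof of Theorem 7.1.** It suffices to treat each term of $\Psi$ separately.

*Step 0: two reductions.* Suppose two priors give laws of the data at total variation distance at most $1/30$. Suppose also that the prior means of $F$ differ by $\Delta$, and that under each prior $F$ is within $\Delta/4$ of its mean with probability at least $29/30$. Thresholding at the midpoint shows that every estimator of $F$ errs by at least $\Delta/4$, with probability at least $0.45$, at some parameter.

With the arguments indicating the kernels,
$$2F=W(K^1,0)+W(0,K^2)-W(K^1,K^2).$$
All three pairs belong to $\mathcal F$. Data for the first two are obtained by replacing a data matrix by zero. Since $3/7<0.45$, every estimator of $W$ errs by at least $\Delta/6$, with probability at least $1/7$, at some parameter.

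We also use the following consequence of Bernstein's theorem on polynomial approximation of $|\theta|$ [5, Lemma 1; 14]. For every $k\ge1$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $2k$ and
$$\int|\theta|\,d(\mu_1-\mu_0)\ge c/k.$$
We draw $\theta_1,\dots,\theta_q$ independently from $\mu_0$, or independently from $\mu_1$, with $k=\lceil\log_2(30q)\rceil$. An average of $q$ independent variables in $[0,1]$ has standard deviation at most $q^{-1/2}$. By Chebyshev's inequality, the concentration requirement above holds in Steps 2 and 3 once $q$ exceeds an absolute constant $q_0$.

*Step 1: the parametric term.* After exchanging the processes if necessary, choose $(K,0)\in\mathcal F$ and $x,y$ with $K(x,x)-K(y,y)\ge\omega/2$. For such pairs $W=\int K(z,z)\,d\nu(z)$.

First compare $K$ with $(1-cN^{-1/2})K$ under $\nu=\delta_x$. Then, with $K$ fixed, compare the two measures on $\{x,y\}$ with $\nu(\{x\})=\frac12\pm cm^{-1/2}$. In each comparison the Kullback–Leibler divergence is $O(c^2)$. The values of $W$ differ by at least a constant times $\omega N^{-1/2}$ and $\omega m^{-1/2}$, respectively. Le Cam's two-point bound gives the first term of $\Psi$.

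We also have $\beta_2\le\omega$. To see this, let $f$ be the normalized component of $K^i_x$ orthogonal to $K^i_y$. The kernel $f(\cdot)f(\cdot)$ is dominated by $K^i$, and its diagonal takes the values $P_i(x\mid\{y\})^2$ at $x$ and $0$ at $y$. Hence the first term of $\Psi$ dominates the second for bounded $N$, and dominates the entries of the third for bounded $p$, up to constants.

*Step 2: the sites.* Let $q_0\le q\le m$ and apply Lemma 3.4 with $J=2q$. Group the points into $q$ pairs. On each pair, let $\Sigma_1$ project onto $(1,1)$ and let $\Sigma_2$ project onto $(1,-1)$. Give the points of pair $j$ the masses $(1\pm u\theta_j)/(2q)$, where $u=\sqrt{q/(4m)}$. By (3.1),
$$F=\frac{\gamma u}{2q}\sum_{j\le q}|\theta_j|,\qquad\Delta\ge\frac{c\,\beta_{128q}}{\log q}\sqrt{\frac qm}.$$

The kernels are fixed, so only the sites carry information about $\theta$. A site consists of a pair index, which is uniform whatever $\theta$ is, and a sign. Condition on the pair indices, and let $n_j$ sites fall in pair $j$. Different pairs are then independent. Relative to uniform signs, the signs $\epsilon_1,\dots,\epsilon_{n_j}$ in pair $j$ have density
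$$\int\prod_{l\le n_j}(1+u\theta\epsilon_l)\,d\mu_i(\theta).$$

By Parseval's identity, the squared $L^2$ distance between the two densities is at most $4\sum_{r>k}\binom{n_j}ru^{2r}$. Since $\mathbb E\binom{n_j}r\le(m/q)^r$, its mean is at most $4\sum_{r>k}4^{-r}$. Each pair therefore contributes at most $2^{-k}$ to the total variation distance, and $q2^{-k}\le1/30$. Taking $q=\lfloor p/128\rfloor$ gives the third term of $\Psi$.

*Step 3: the paths.* Let $q=N\ge q_0$, with $q_0$ large enough that $k\le N$. Apply Lemma 3.4 with $J=13N$, uniform $\nu$, $\Sigma_2=\mathrm{Id}$, and
$$\Sigma_1=O\operatorname{diag}(1,\dots,1,y_1,\dots,y_N)\,O^T,\qquad y_j=N^{-1}+(1-N^{-1})\theta_j^2.$$
Here $O$ is an independent Haar orthogonal matrix. Since $0\le\sqrt{y_j}-|\theta_j|\le N^{-1/2}$,
$$F=\frac\gamma{13}\Big(12+\frac1N\sum_{j\le N}\sqrt{y_j}\Big),\qquad\Delta\ge\frac{c\,\beta_{832N}}{\log N}.$$

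For any $m$, the data can be generated from a $J\times N$ matrix with independent $\mathcal N(0,\Sigma_1)$ columns. Under either prior, its law is invariant under left multiplication by orthogonal matrices. It therefore suffices to compare the laws of its Gram matrix,
$$\sum_{l\le12N}g_lg_l^T+\sum_{j\le N}y_j\,h_jh_j^T,$$
where the $g_l,h_j$ are independent standard Gaussian vectors in $\mathbb R^N$.

Change the law of one $y_j$ at a time. That term, together with $12N-1$ of the unit terms, is the Gram matrix of $N$ samples from $\mathcal N(0,\mathrm{Id}-(1-y_j)ww^T)$. Here $w$ is uniform on the unit sphere of $\mathbb R^{12N}$. Adding the other, independent terms cannot increase total variation.

Let $\Lambda_y$ be the density of these $N$ samples, averaged over $w$, relative to standard Gaussian samples. Gaussian integration gives
$$\langle\Lambda_y,\Lambda_{y'}\rangle=\mathbb E\big[1-(1-y)(1-y')\langle w,w'\rangle^2\big]^{-N/2}=\sum_{r\ge0}\frac{(1/2)_r}{r!}\,t_r\,(1-y)^r(1-y')^r.$$
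Here $w'$ is an independent copy of $w$, $(x)_r$ is the rising factorial, and $t_r=(N/2)_r/(6N)_r$.

The moments of $1-y\in[0,1]$ agree up to order $k$, and $(1/2)_r\le r!$. So the squared $L^2$ distance between the two mixtures of $\Lambda_y$ is at most $\sum_{r\ge k}t_r$. Since $k\le N$, we have $t_k\le4^{-k}$. Summing the identity
$$(11N/2-1)\,t_r=(6N+r-1)\,t_r-(6N+r)\,t_{r+1}$$
gives $\sum_{r\ge k}t_r\le2t_k$. Each of the $N$ changes therefore costs at most $2^{-k}$ in total variation, and $N2^{-k}\le1/30$. This gives the second term of $\Psi$. ∎

**Proof of Theorem 7.2.** The lower bound for estimators follows from Theorem 7.1. Applying that theorem to the midpoint of an interval with coverage $0.9$ gives
$$\sup\mathbb P(\text{length}\ge c\Psi)\ge\tfrac17-\tfrac1{10}.$$
This proves part 1. For parts 2 and 3, observe that
$$\Gamma_m\le m^{-1/2}+\Psi(N,m)\sum_{p=2}^m\frac{\log p}p\le m^{-1/2}+L^2\,\Psi(N,m).$$
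With the stated numbers of paths, the indices of $\beta$ in Theorems 5.3 and 6.1 are at least $832N$, and $\beta_{832N}\le L\Psi(N,m)$. Finally, $N^{-1/2}+m^{-1/2}\le2\Psi(N,m)/\omega$ and $\omega\le1$. ∎

**Proof of Corollary 7.3.** If $\beta_p\to0$, then $\Gamma_m\to0$ and $\bar\beta_N\to0$. Theorem 5.1 thus shows that 3 implies 2, and 2 clearly implies 1.

Suppose instead that $\inf_p\beta_p>0$. Use the construction in Step 2 with $q=30m^2$ and $u=1$. Compare $\theta=0$ with independent uniform signs $\theta_j$. The values of $F$ are $0$ and $\gamma/2$. The laws of the data agree unless two sites fall in the same pair, which has probability at most $1/60$. By Step 0, no estimator is uniformly consistent. ∎

**Proof of Proposition 8.1.** *Part 1.* Let $w>w_q(K^i)$. Suppose that $2q$ points of a set $I$ satisfy $P_i(x\mid I\setminus\{x\})>2w$. Their Gram matrix $G$ then has $\operatorname{tr}G^{-1}<q/(2w^2)$.

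However, $G$ is the sum of two positive semidefinite matrices, one of rank at most $q$ and one of trace at most $2qw^2$. Its $q$ smallest eigenvalues therefore sum to at most $2qw^2$. This gives $\operatorname{tr}G^{-1}\ge q/(2w^2)$, a contradiction. So each kernel has fewer than $2q$ such points. Among $4q$ points, one is of this kind for neither kernel, which proves the bound.

*Part 2.* Any $p>r$ sections of one of the kernels are linearly dependent, so $\beta_p=0$. For $p\le r$, take $K^1=K^2=\sum_{j\le p}\phi_j(x)\phi_j(y)$, with continuous bumps $\phi_j$ of height 1 and disjoint supports.

*Part 3.* Among any $p$ points, two are at distance at most $\eta_p$, which gives the upper bound. Given $p$ points $z_j$ with separation $\eta$, take
$$K^i(x,y)=\tfrac12\sum_j\phi^i_j(x)\phi^i_j(y),\qquad\phi^i_j=\big(\eta/2-\varrho(\cdot,z_j)\big)_+^{s_i}.$$
At most one bump is nonzero at each point, so this pair belongs to $\mathcal F$. At each $z_j$, conditioning on the others gives $Q=\frac12(\eta/2)^{s_1+s_2}\ge\frac18\eta^{s_1+s_2}$.

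*Part 4.* For a Matérn kernel of smoothness $s$, the conditional standard deviation given a grid of mesh $h$ is $O(h^s)$ uniformly on the cube [30]. Conditional variances decrease under domination. Hence $w_q(K^i)\le Cq^{-s_i/d}$ on $\mathcal F$, and part 1 gives the upper bound.

For the lower bound, divide the cube into $J=h^{-d}$ cells. Let $\phi_j$ be a rescaled copy of a fixed smooth bump of height 1, supported in cell $j$. The Matérn RKHS is the Sobolev space $H^{s+d/2}$, with an equivalent norm. For $r\ge0$,
$$\Big\|\sum_jb_j\phi_j\Big\|_{H^r}\le Ch^{d/2-r}|b|.$$
For integer $r$ this follows from the disjoint supports, and for other $r$ by interpolation. Consequently $\mathcal F$ contains the pairs
$$K^i(x,y)=c\,h^{2s_i}\sum_{j,l}(\Sigma_i)_{jl}\,\phi_j(x)\phi_l(y),\qquad0\preceq\Sigma_i\preceq\mathrm{Id}.\tag{9.7}$$
Taking $\Sigma_i=\mathrm{Id}$ gives $\beta_J\ge ch^{s_1+s_2}$. Monotonicity extends the bound to all $p$. ∎

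**Proof of Corollary 8.2.** All assertions except the last follow from Proposition 8.1 and Theorems 5.1, 6.1, and 7.1.

Let $\nu$ be Lebesgue measure and use (9.7) with $\Sigma_2=\mathrm{Id}$. Then $F=cJ^{-a-1}\operatorname{tr}\Sigma_1^{1/2}$. Choose $J\asymp N$ with $J\ge13N$, and use the prior of Step 3, padded with zeros. This gives the lower bound $cN^{-a}/\log N$.

For the sites, choose $J\asymp m$ with $J\ge2m$, and put $k=\lceil\log_2(30J)\rceil$. Arrange the cells into $\lfloor J/k\rfloor$ disjoint cycles of length $k$, and set $\Sigma_1=0$ on the remaining cells. On each cycle let $\Sigma_1=(2\,\mathrm{Id}-A)/4$, where $A$ is a signed adjacency matrix. The edge signs are uniform subject to their product, independently over cycles. This product is $+1$ under the first prior and $-1$ under the second.

The eigenvalues of a block are $\sin^2(\pi(j+b)/k)$ for $0\le j<k$, with $b=0$ and $b=1/2$, respectively. The two sums of their square roots differ by
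$$\frac1{\sin(\pi/2k)}-\cot\frac\pi{2k}=\tan\frac\pi{4k}.$$
Thus $F$ is constant under each prior, and its two values differ by at least $cJ^{-a}k^{-2}$.

If some cell of a cycle contains no site, the signs on the edges between its observed cells are uniform under both priors. A given cycle has a site in every cell with probability at most $(m/J)^k\le2^{-k}$. The total variation distance is therefore at most $J2^{-k}\le1/30$. Step 0 gives the lower bound $cm^{-a}/\log^2m$. ∎
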